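# Stieltjes–Krein-Type Existence Theorems for Spline Spectra of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences occur as the spectrum of the projected kernel matrix of smoothing splines on symmetric weighted knots. For splines of any odd degree $2m-1$, the positive eigenvalues are simple and the eigenvectors alternate in parity. We prove that the eigenvalues obey no further restriction. Any $r$ distinct positive numbers are the positive eigenvalues of a symmetric design with $m+r$ weighted knots, and any admissible moments of order at most $2m-2$ can be prescribed at the same time. Every infinite sequence decreasing strictly to zero is likewise the spectrum of a symmetric design measure, possibly with unbounded support. The same method extends the existence part of Krein's inverse theorem for strings to every order $2m$: each nonzero Stieltjes function is the compliance, at a sliding end, of a finite or semi-infinite beam of constant stiffness carrying a suitable mass distribution.

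**Keywords:** Inverse eigenvalue problem; Demmler–Reinsch basis; Parity of eigenvectors; Krein string; Euler–Bernoulli beam

## 1. Introduction

The frequencies of a vibrating string are simple, and the modes of a symmetric string are alternately even and odd. For strings these facts have a converse. Any finite list of distinct frequencies belongs to a thread loaded symmetrically with beads, which can be found from a Stieltjes continued fraction [9]; see [11] for the matrix version. Krein went on to show that every nonzero Stieltjes function is the compliance of exactly one string with an arbitrary mass distribution [13, 16]. The spectral data of strings are thus completely characterized.

The Demmler–Reinsch basis of smoothing splines shares the direct properties. Its positive eigenvalues are simple [7], and Huang, Lin, Tzeng and Yuan [12] showed that the cubic basis on equally spaced knots alternates in parity. It is natural to ask whether the converse holds as well. For splines of degree $2m-1$ the eigenvalue equation is
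$$(-1)^mf^{(2m)}=\lambda^{-1}f\mu ,$$
where $\mu$ is the design measure. When $m=2$ it describes a free beam of constant stiffness with mass distribution $\mu$. The continued fraction argument does not carry over to $m\ge2$. Removing one mass requires an $m\times m$ matrix function, and the spectrum supplies only a scalar one.

In this article, we prove the converse for every $m$. The continued fraction is replaced by an induction on the Brouwer degree, in which a knot is created or split at the center of symmetry. Symmetry also provides the necessary compactness, because knots can escape to infinity only in pairs.

We first define the operator under study. Throughout, $m\ge1$ is fixed and $\Pi$ denotes the real polynomials of degree less than $m$.

**Definition 1.1.** A *design* is a finite positive measure $\mu$ on $\mathbb R$ with at least $m$ support points and $\int x^{2m-2}d\mu<\infty$. It is *symmetric* if it is invariant under $x\mapsto-x$. Let $Q$ be the orthogonal projection of $L^2(\mu)$ onto $\Pi^\perp$, and let
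$$(Vg)(x)=\int_0^x\frac{(x-t)^{m-1}}{(m-1)!}\,g(t)\,dt .$$
We say that $\mu$ has *discrete spectrum* if $V$ is a compact operator from $L^2(\mathbb R)$ to $L^2(\mu)$. Its *spectrum* is then the list $\lambda_1\ge\lambda_2\ge\cdots$ of positive eigenvalues of
$$\Omega_\mu=QVV^*Q .$$

Every compactly supported design has discrete spectrum. For $\mu=\sum_{i=1}^nw_i\delta_{x_i}$, Lemma 3.1 identifies $\Omega_\mu$ with the matrix
$$\mathbf Q\,\mathbf W^{1/2}\boldsymbol\Phi\,\mathbf W^{1/2}\mathbf Q,\qquad \boldsymbol\Phi=[\phi(x_i-x_j)],\qquad \phi(x)=\frac{(-1)^m|x|^{2m-1}}{2(2m-1)!}. \tag{1}$$
Here $\mathbf W=\operatorname{diag}(w_i)$, and $\mathbf Q$ projects onto the orthogonal complement of the vectors $(w_i^{1/2}p(x_i))_i$, $p\in\Pi$. For $m=2$ and unit weights on $1,\dots,n$, this is the matrix of [12] divided by $12$. Its positive eigenvalues are the reciprocals of those of the roughness penalty, and they govern low rank spline smoothing [1].

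Our main result (Theorem 3.6) shows that the spectra of symmetric designs are exactly the strictly decreasing positive sequences that are finite or tend to zero. The $m$ even moments of order at most $2m-2$ can be prescribed independently of the spectrum. For $n$ knots this amounts to $n$ equations in $n$ unknowns, so there are no spare parameters. Any finite number of leading eigenvalues can also be prescribed with unit weights, with equally spaced weighted knots, or with a smooth density (Theorem 4.1). Finally, Theorem 5.4 extends the existence part of Krein's theorem to every $m$. The proofs are not constructive. For $m\ge2$ the spectrum does not determine a symmetric design on a given interval (Corollary 4.2), and we leave open whether the spectrum and the moments together do.

The case $m=1$ is classical. For beams, Barcilon [2] and Gladwell [10] recover the mass and the stiffness together from three spectra, and Beals and Szmigielski [3] treat discrete beams by means of a matrix Weyl function. In those constructions the stiffness is an output, so they do not yield a spline, whose stiffness must be constant. Schueller [20] proved local uniqueness results for fourth-order operators with nearly constant coefficients. We know of no earlier global existence theorem for these data with $m\ge2$ and the mass as the only unknown. Degree arguments in inverse eigenvalue problems go back to Friedland [8], and our use of parity is modeled on Landau's solution of the Toeplitz problem [17]. The passage from finite to infinite data follows the compactness method for strings [13, 16].

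## 2. Preliminaries

In this section, we recall three classical results and prove the topological and variational lemmas used later. Vague convergence of measures means convergence against continuous functions of compact support.

**Theorem 2.1** (Schoenberg and Whitney [19]; see also [14, Chapter 10]). *Let $x_1<\dots<x_{m+k}$ and $t_1<\dots<t_k$, with no $t_j$ equal to an $x_i$. Let $D(x,t)$ be the determinant whose $i$th row is*
$$\bigl(1,\ x_i,\ \dots,\ x_i^{m-1},\ (x_i-t_1)_+^{m-1},\ \dots,\ (x_i-t_k)_+^{m-1}\bigr).$$
*Then $D(x,t)\ge0$, with strict inequality exactly when $x_j<t_j<x_{j+m}$ for all $j$.*

**Proposition 2.2** (Weinstein–Aronszajn formula [15, Section IV.6]). *Let $K$ and $K'$ be compact self-adjoint operators whose difference has finite rank. Then $\det[(1+sK')(1+sK)^{-1}]$ is meromorphic in $s\in\mathbb C$. Its order at $s=-1/\lambda$ is $\dim\ker(K'-\lambda)-\dim\ker(K-\lambda)$.*

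**Definition 2.3.** A vector $c=(c_0,\dots,c_{m-1})$ is *admissible* if some symmetric design satisfies $\int x^{2j}d\mu=c_j$ for $0\le j<m$. The set of all such designs is denoted by $\mathcal D(c)$.

For $b=(b_0,\dots,b_{N-1})\in[0,\infty)^N$, let $\mathbf J_b$ be the symmetric tridiagonal $N\times N$ matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_{N-1}$. Define a measure $\sigma_b$ by
$$\int F\,d\sigma_b=b_0\,\mathbf e_1^\top F(\mathbf J_b)\,\mathbf e_1 .$$
It is symmetric, is supported in $[-\|\mathbf J_b\|,\|\mathbf J_b\|]$, and depends weakly continuously on $b$. The next statement is the finite symmetric form of Favard's theorem.

**Proposition 2.4** (see [4, Chapter I]).

1. *The number of atoms of $\sigma_b$ is the least $j$ with $b_j=0$, or $N$ if there is no such $j$.*
2. *The map $b\mapsto\sigma_b$ is a bijection from $(0,\infty)^N$ onto the symmetric measures supported on exactly $N$ points. For such $b$ the atoms are the eigenvalues of $\mathbf J_b$.*
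3. *If $N\ge m$, the moments of $\sigma_b$ of order $0,2,\dots,2m-2$ depend only on $(b_0,\dots,b_{m-1})$. This dependence is a bijection from $(0,\infty)^m$ onto the admissible vectors.*

We use the following subsets of $\mathbb R^r$:
$$X_r=(0,\infty)^{r-1}\times[0,\infty),\qquad Y_r=\{\lambda_1>\dots>\lambda_r\ge0\},\qquad C_r=\{\lambda_1>\dots>\lambda_r>0\}.$$

**Lemma 2.5.** *Let $b^{(j)}\in X_N$, and suppose that $\sigma_{b^{(j)}}$ converges vaguely to a locally finite measure $\sigma$ with at least $N-1$ atoms. Then a subsequence of $b^{(j)}$ converges in $X_N$.*

*Proof.* Choose $a>0$ so that $(-a,a)$ contains $N-1$ atoms of $\sigma$. For large $j$ it contains at least $N-1$ atoms of $\sigma_{b^{(j)}}$, so at most one atom lies outside. By symmetry none does.

The total masses $b_0^{(j)}$ therefore converge. Every nonzero eigenvalue of $\mathbf J_{b^{(j)}}$ is an atom of $\sigma_{b^{(j)}}$, so $\|\mathbf J_{b^{(j)}}\|\le a$. Hence a subsequence converges to some $b\in[0,\infty)^N$ with $\sigma_b=\sigma$. Proposition 2.4(1) gives $b\in X_N$. ∎

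We write $\deg$ for the Brouwer degree and use its standard properties [6, Chapter 1].

**Lemma 2.6.** *Let $F_r:X_r\to\mathbb R^r$, $r\ge1$, be continuous maps such that*

1. *$F_1(0)=0$, and $F_r(\theta,0)=(F_{r-1}(\theta),0)$ for $r\ge2$ and $\theta\in(0,\infty)^{r-1}$;*
2. *the last coordinate of $F_r$ is positive on $(0,\infty)^r$;*
3. *$F_r^{-1}(E)$ is compact for every compact $E\subset Y_r$.*

*Let $\lambda\in C_r$, and let $U\supset F_r^{-1}(\lambda)$ be a bounded open set with $\overline U\subset(0,\infty)^r$. Then $\deg(F_r,U,\lambda)=1$. In particular, $F_r$ attains every value in $C_r$.*

*Proof.* By (1) and (3), the preimage of a compact subset of $C_r$ is a compact subset of $(0,\infty)^r$. Thus such sets $U$ exist, and by excision the degree does not depend on $U$. It does not depend on $\lambda$ either, as we see by taking $U$ to contain the preimage of a segment in the convex set $C_r$. It suffices to compute it at one point.

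For $r=1$ we have $F_1(0)=0$ and $F_1(t)\to\infty$ as $t\to\infty$, so the degree is $1$.

Let $r\ge2$, and write $F_r=(G,g)$, where $g$ is the last coordinate. Fix $\lambda'\in C_{r-1}$ and a set $U'$ as in the statement, so that $\deg(F_{r-1},U',\lambda')=1$ by induction. By (1) there is $\delta>0$ such that
$$G(\theta,t)\ne\lambda'\qquad\text{for }\theta\in\partial U',\ 0\le t\le\delta .$$

Put $U=U'\times(0,\delta)$. We claim that $F_r^{-1}(\lambda',\varepsilon)\subset U$ for all small $\varepsilon>0$. Otherwise (3) produces a point $(\theta,t)\in X_r$ outside $U'\times[0,\delta)$ with $F_r(\theta,t)=(\lambda',0)$. Then $t=0$ by (2) and $\theta\in U'$ by (1), a contradiction.

Fix such an $\varepsilon$ that is also smaller than $\delta$, $\lambda'_{r-1}$ and $\min_{\overline{U'}}g(\cdot,\delta)$. Consider the homotopy
$$H_\tau(\theta,t)=\bigl(G(\theta,\tau t),\ \tau g(\theta,t)+(1-\tau)t\bigr),\qquad0\le\tau\le1 .$$
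Its first component differs from $\lambda'$ when $\theta\in\partial U'$. Its last component is $0$ when $t=0$ and exceeds $\varepsilon$ when $t=\delta$. Hence it omits $(\lambda',\varepsilon)$ on $\partial U$. Since $H_1=F_r$ and $H_0=F_{r-1}\times\mathrm{id}$,
$$\deg\bigl(F_r,U,(\lambda',\varepsilon)\bigr)=\deg(F_{r-1},U',\lambda')=1 .\qquad∎$$

We next introduce a matrix function that is unaffected by mass escaping to the far end of an interval.

**Definition 2.7.** A *beam* is a pair $(L,\nu)$, where $0<L\le\infty$ and $\nu$ is a locally finite positive measure on $[0,L)$. Let $\mathcal F_L$ consist of the functions $f=p+Vg$ on $[0,\infty)$, with $p\in\Pi$ and $g\in L^2(0,\infty)$, that vanish on $[L,\infty)$. The last condition is void when $L=\infty$. We call $p$ the *jet* of $f$. For $s>0$ put
$$A_{L,\nu}(s)[p]=\inf\Bigl\{\int_0^\infty(f^{(m)})^2dx+s\int f^2d\nu\ :\ f\in\mathcal F_L\text{ has jet }p\Bigr\}.$$

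This is a finite quadratic form on $\Pi$, which we identify with its matrix in the monomial basis. The quantity being minimized is called the energy of $f$.

**Lemma 2.8.**

1. *The infimum is attained. Its value is unchanged if $f$ is required to have compact support in $[0,L)$.*
2. *If $L_j\to L\in(0,\infty]$ and $\nu_j\to\nu$ vaguely on $[0,L)$, then $A_{L_j,\nu_j}(s)\to A_{L,\nu}(s)$ for every $s>0$.*
3. *If $p\in\Pi\cap L^2(\nu)$, then $s^{-1}A_{\infty,\nu}(s)[p]\to\int p^2d\nu$ as $s\downarrow0$. If this integral is positive, so is $A_{\infty,\nu}(s)[p]$ for every $s>0$.*

*Proof.* In the setting of (2), let $f_j=p+Vg_j\in\mathcal F_{L_j}$ have bounded energies. Along a subsequence $g_j$ converges weakly in $L^2$, and $f_j$ converges locally uniformly to some $f\in\mathcal F_L$ with jet $p$. For continuous $0\le\chi\le1$ with compact support in $[0,L)$ we have $\int\chi f_j^2d\nu_j\to\int\chi f^2d\nu$. Hence the energy of $f$ is at most the lower limit of the energies of $f_j$ along this subsequence. For a constant sequence of beams this proves attainment. In general it gives
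$$A_{L,\nu}(s)[p]\le\liminf_jA_{L_j,\nu_j}(s)[p].$$

Now let $f\in\mathcal F_L$. For $1\le i\le m$, the Cauchy–Schwarz inequality gives, as $x\uparrow L$,
$$f^{(m-i)}(x)=o\bigl(x^{i-1/2}\bigr)\quad(L=\infty),\qquad f^{(m-i)}(x)=o\bigl((L-x)^{i-1/2}\bigr)\quad(L<\infty).$$
Let $\chi_\ell$ be a smooth cutoff with $\chi_\ell^{(i)}=O(\ell^{-i})$ that falls from $1$ to $0$ on $[\ell,2\ell]$ in the first case and on $[L-2\ell,L-\ell]$ in the second. Let $\ell\to\infty$ or $\ell\to0$, respectively. Each $\chi_\ell^{(i)}f^{(m-i)}$ with $i\ge1$ is $o(\ell^{-1/2})$ on an interval of length $\ell$ and zero elsewhere. Thus $(\chi_\ell f)^{(m)}\to f^{(m)}$ in $L^2$. Since $|\chi_\ell f|\le|f|$, this completes (1).

If $f$ has compact support in $[0,L)$, it lies in $\mathcal F_{L_j}$ for large $j$, and its energy for $\nu_j$ tends to its energy for $\nu$. Together with (1), this gives the reverse inequality for the upper limit and proves (2).

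For (3), the choice $f=p$ gives $A_{\infty,\nu}(s)[p]\le s\int p^2d\nu$. The minimizers therefore satisfy $f^{(m)}\to0$ in $L^2$ as $s\downarrow0$, so they tend to $p$ pointwise. Fatou's lemma yields the limit. Finally, a minimizer of zero energy equals $p$ and vanishes $\nu$-almost everywhere. ∎

## 3. Main Theorem

**Lemma 3.1.**

1. *If $\mu$ has discrete spectrum, then $\operatorname{rank}\Omega_\mu=\dim L^2(\mu)-m$.*
2. *For a finitely supported design, $\Omega_\mu$ is represented by (1).*
3. *If designs $\mu_j$ supported in $[-a,a]$ converge weakly to a design $\mu$, then $\lambda_k(\mu_j)\to\lambda_k(\mu)$ for every $k$. Here finite spectra are padded with zeros.*

*Proof.* The space $\Pi+\operatorname{ran}V$ contains all smooth functions of compact support, so it is dense in $L^2(\mu)$. This proves (1).

For each $t$, the kernel of $V$ differs from $v_t(x)=(x-t)_+^{m-1}/(m-1)!$ by an element of $\Pi$. So does $\phi^{(m)}(t-x)$, as a function of $x$. Let $\mu$ be finitely supported, let $f\perp\Pi$, and put $u(t)=\int\phi(t-x)f(x)\,d\mu(x)$. Then $u^{(m)}=V^*f$, so $u-VV^*f\in\Pi$ and $Qu=\Omega_\mu f$. This proves (2).

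The spectrum of $\mu$ is also the list of positive eigenvalues of $V^*QV$, whose kernel is $\langle Qv_t,v_{t'}\rangle_\mu$. Under the hypotheses of (3), these kernels are uniformly bounded and vanish outside $[-a,a]^2$. They converge whenever $t$ and $t'$ are not atoms of $\mu$, because the Gram matrices of $\Pi$ converge to an invertible matrix. The operators therefore converge in Hilbert–Schmidt norm. ∎

The next proposition is the direct part of the theory. It extends the simplicity and parity statements of [7, 12] to general designs, by the compound kernel argument of Kellogg and of Gantmacher and Krein [9].

**Proposition 3.2.** *If $\mu$ has discrete spectrum, then the positive eigenvalues of $\Omega_\mu$ are simple. If $\mu$ is also symmetric, the eigenfunction $f_k$ for $\lambda_k$ satisfies $f_k(-x)=(-1)^{m+k-1}f_k(x)$.*

*Proof.* Let $\lambda_k>0$ and $N=m+k$. Let $p_1,\dots,p_m$ be the orthonormal polynomials of $\mu$ of degrees $0,\dots,m-1$, with positive leading coefficients. Define $B:\bigwedge^kL^2(\mathbb R)\to\bigwedge^NL^2(\mu)$ by
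$$B(g_1\wedge\dots\wedge g_k)=p_1\wedge\dots\wedge p_m\wedge Vg_1\wedge\dots\wedge Vg_k .$$
Here $V$ may be replaced by $QV$. Hence the positive eigenvalues of $BB^*$ are the products $\lambda_{i_1}\cdots\lambda_{i_k}$ with $i_1<\dots<i_k$. The largest has the eigenvector
$$u_N=p_1\wedge\dots\wedge p_m\wedge f_1\wedge\dots\wedge f_k .$$

Identify the exterior powers with $L^2$ spaces on increasing tuples, and let $\mathcal X$ be the set of increasing $N$-tuples in $\operatorname{supp}\mu$. The kernel of $B$ is a positive multiple of $D(x,t)$. By Theorem 2.1, the kernel of $BB^*$ is nonnegative. It is positive at $(x,y)$ whenever $x$ and $y$ are *linked*, meaning that
$$\max(x_j,y_j)<\min(x_{j+1},y_{j+1})\qquad(1\le j<N).$$
This is an open condition, and it holds for increasing tuples that differ in at most one coordinate. Any $x,y\in\mathcal X$ are joined by a chain of linked tuples, since each can be lowered to their coordinatewise minimum one coordinate at a time, starting from the left.

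Let $v\ge0$ be an eigenvector of $BB^*$ for its largest eigenvalue. If $x$ lies in the essential support of $v$ and $y\in\mathcal X$ is linked to $x$, the eigenvalue equation shows that $v>0$ almost everywhere near $y$. Following chains, we get $v>0$ almost everywhere on $\mathcal X$.

If $u$ is any real eigenvector for this eigenvalue, then $|u|$ also maximizes the Rayleigh quotient. So each of $|u|\pm u$ is zero or a nonnegative eigenvector, and $u$ has a strict constant sign. Two such vectors cannot be orthogonal. The largest eigenvalue is therefore simple, which forces $\lambda_k>\lambda_{k+1}$.

If $\mu$ is symmetric, $\Omega_\mu$ commutes with reflection. The factors of $u_N$ then have parities $\epsilon_1,\dots,\epsilon_N\in\{\pm1\}$. The map $(x_1,\dots,x_N)\mapsto(-x_N,\dots,-x_1)$ preserves $\mathcal X$ and multiplies $u_N$ by $(-1)^{N(N-1)/2}\epsilon_1\cdots\epsilon_N$. This factor is $1$, because $u_N$ has constant sign. It is also $1$ for $N=m$. Comparing consecutive values of $N$ gives $\epsilon_N=(-1)^{N-1}$. ∎

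We now encode the even and odd spectra in a single function.

**Definition 3.3.** For a finite symmetric measure $\mu$, define $\nu$ on $[0,\infty)$ by $\int F\,d\nu=\frac12\int F(|x|)\,d\mu$. Split $\Pi$ by parity into
$$\mathcal P_0=\operatorname{span}\{x^{m-1},x^{m-3},\dots\},\qquad\mathcal P_1=\operatorname{span}\{x^{m-2},x^{m-4},\dots\}.$$
Let $\Delta_i(s)$ be the determinant of the restriction of $s^{-1}A_{\infty,\nu}(s)$ to $\mathcal P_i$. An empty determinant equals $1$. If $\mu$ is a design, put
$$R_\mu(s)=\Delta_1(s)/\Delta_0(s),\qquad s>0 .$$

By Lemma 2.8(3), both determinants are positive for a design, and $\Delta_i(0+)$ is the Gram determinant in $L^2(\nu)$ of the monomials in $\mathcal P_i$. In particular, all $\mu\in\mathcal D(c)$ have the same value $R_\mu(0+)$, which we denote by $\kappa(c)$.

**Lemma 3.4.** *Let $\mu\in\mathcal D(c)$ have discrete spectrum. Then $R_\mu$ extends meromorphically to $\mathbb C$. Its zeros are the points $-1/\lambda_k$ with $k$ odd, and its poles are those with $k$ even. If the spectrum has $r<\infty$ terms, then*
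$$R_\mu(s)=\kappa(c)\prod_{k=1}^r(1+s\lambda_k)^{(-1)^{k-1}}. \tag{2}$$

*Proof.* Let $T:L^2(0,\infty)\to L^2(\nu)$ be the compact operator given by the formula for $V$. Minimizing $\|g\|^2+s\|p+Tg\|_\nu^2$ over $g$ gives
$$s^{-1}A_{\infty,\nu}(s)[p]=\langle p,(1+sTT^*)^{-1}p\rangle_\nu .$$
Let $P_i$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal P_i$, and put $K=T^*T$ and $K_i=T^*(1-P_i)T$. Using $\det(1-MM')=\det(1-M'M)$ and $1-sT(1+sK)^{-1}T^*=(1+sTT^*)^{-1}$, we obtain
$$\det\bigl[(1+sK_i)(1+sK)^{-1}\bigr]=\det\bigl[P_i(1+sTT^*)^{-1}\big|_{\mathcal P_i}\bigr]=\frac{\Delta_i(s)}{\Delta_i(0+)}. \tag{3}$$

The operator $QV$ maps functions of parity $(-1)^m\epsilon$ to functions of parity $\epsilon$. Restricting an even or odd function to $[0,\infty)$ halves its squared norm, both in $L^2(\mathbb R)$ and in passing from $\mu$ to $\nu$. Under this restriction, the part of $QV$ whose values have the parity of $\mathcal P_i$ becomes $(1-P_i)T$. By Proposition 3.2, the positive eigenvalues of $K_1$ are therefore $\lambda_1,\lambda_3,\dots$, and those of $K_0$ are $\lambda_2,\lambda_4,\dots$.

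Divide (3) for $i=1$ by (3) for $i=0$. Proposition 2.2 gives the zeros and poles. When the spectrum is finite, all the operators have finite rank and the quotient is $\det(1+sK_1)/\det(1+sK_0)$, which gives (2). ∎

**Lemma 3.5.** *Let $\mu_j\in\mathcal D(c)$, and suppose that $R_{\mu_j}$ converges pointwise on $(0,\infty)$ to a finite function $R$ with $R(0+)=\kappa(c)$. Then a subsequence of $\mu_j$ converges vaguely to some $\mu\in\mathcal D(c)$, and $R_\mu=R$.*

*Proof.* The total masses are fixed, so a subsequence converges vaguely to a symmetric measure $\mu$. The moments of order less than $2m-2$ are preserved by uniform integrability. The top moment $c'=\int x^{2m-2}d\mu$ is at most $c_{m-1}$, and we must show that equality holds.

By Lemma 2.8(2), the determinants of $\mu$ satisfy $\Delta_1(s)=R(s)\Delta_0(s)$. Letting $s\downarrow0$ gives $\Delta_1(0+)=\kappa(c)\Delta_0(0+)$. The Gram determinant $\Delta_1(0+)$ does not involve the top moment, so it has the same value for $\mu$ as for $\mu_j$. The same is then true of $\Delta_0(0+)$. With the lower moments fixed, $\Delta_0(0+)$ is an affine function of the top moment. Its slope is positive, being half a principal minor of a positive definite Gram matrix. Hence $c'=c_{m-1}$.

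The Gram matrix of $\Pi$ for $\mu$ now equals that for $\mu_j$. So $\mu$ is a design in $\mathcal D(c)$, and $R_\mu=R$. ∎

**Theorem 3.6.** *Let $m\ge1$ and let $c$ be admissible. A positive sequence is the spectrum of a design in $\mathcal D(c)$ if and only if it is strictly decreasing and is either finite or convergent to zero. More precisely, the following statements hold.*

1. *Every $\lambda\in C_r$ is the spectrum of a design in $\mathcal D(c)$ with exactly $m+r$ knots.*
2. *For almost every $\lambda\in C_r$, the number of such designs is finite and odd.*
3. *Every infinite sequence $\lambda_1>\lambda_2>\cdots$ tending to zero is the spectrum of a design in $\mathcal D(c)$ with discrete spectrum.*

*Proof.* Necessity follows from Proposition 3.2 and the compactness of $\Omega_\mu$.

*Statement (1).* Let $b_0,\dots,b_{m-1}$ correspond to $c$ as in Proposition 2.4(3). They define an $m$-point design, whose spectrum is empty. For $\theta\in X_r$ put
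$$\mu_\theta=\sigma_{(b_0,\dots,b_{m-1},\theta)}\in\mathcal D(c),\qquad F_r(\theta)=\bigl(\lambda_1(\mu_\theta),\dots,\lambda_r(\mu_\theta)\bigr). \tag{4}$$
The design $\mu_\theta$ has $m+r$ knots if $\theta_r>0$. If $\theta_r=0$, it is the design with $m+r-1$ knots given by the remaining parameters. By Lemma 3.1, $F_r$ is continuous and satisfies hypotheses (1) and (2) of Lemma 2.6.

To verify hypothesis (3), suppose that $F_r(\theta^{(j)})\to\lambda\in Y_r$. By (2), the functions $R_{\mu_{\theta^{(j)}}}$ converge on $(0,\infty)$ to
$$R(s)=\kappa(c)\prod_{k=1}^r(1+s\lambda_k)^{(-1)^{k-1}}.$$
By Lemma 3.5, a subsequence of the designs converges vaguely to some $\mu\in\mathcal D(c)$ with $R_\mu=R$. This limit has at most $m+r$ support points, so Lemma 3.4 applies to it.

The numbers $\lambda_1,\dots,\lambda_r$ are distinct and at most the last is zero. Hence no factors of $R$ cancel, and $R$ has at least $r-1$ zeros and poles in total. Thus $\mu$ has at least $r-1$ positive eigenvalues, and so at least $m+r-1$ knots. Lemma 2.5, with $N=m+r$, gives a subsequence of $\theta^{(j)}$ converging in $X_r$. This verifies (3), and Lemma 2.6 proves the statement.

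*Statement (2).* By Proposition 2.4, the parameters $\theta\in(0,\infty)^r$ correspond bijectively to the designs in $\mathcal D(c)$ with $m+r$ knots. The knots and weights are smooth functions of $\theta$, and so is the matrix (1). Its positive eigenvalues are simple, so $F_r$ is smooth on $(0,\infty)^r$. By Sard's theorem almost every $\lambda\in C_r$ is a regular value. The preimage of such a value is compact and discrete, hence finite. The signs of the Jacobian at its points sum to $1$, so their number is odd.

*Statement (3).* By (1), choose $\mu_r\in\mathcal D(c)$ with spectrum $(\lambda_1,\dots,\lambda_r)$. We have
$$\frac{1+s\lambda_{2k-1}}{1+s\lambda_{2k}}=1+\frac{s(\lambda_{2k-1}-\lambda_{2k})}{1+s\lambda_{2k}},\qquad\sum_k(\lambda_{2k-1}-\lambda_{2k})\le\lambda_1 .$$
Since also $\lambda_k\to0$, the products (2) converge to a meromorphic function $R$ on $\mathbb C$. It satisfies $R(0)=\kappa(c)$, and its zeros and poles are exactly the points $-1/\lambda_k$. By Lemma 3.5, a subsequence of $\mu_r$ converges vaguely to some $\mu\in\mathcal D(c)$ with $R_\mu=R$ on $(0,\infty)$. By Lemma 3.4, it remains only to show that $\mu$ has discrete spectrum.

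Along the subsequence, the measures $(1+x^{2m-2})\mu_r$ converge vaguely and have the same total mass as their limit. They therefore converge weakly. If $g\in L^2(\mathbb R)$ has compact support, then $Vg$ is continuous and $O(1+|x|^{m-1})$. Writing $Q_r$ for the projection associated with $\mu_r$, we get
$$\|Q_rVg\|_{\mu_r}^2\longrightarrow\|QVg\|_\mu^2 .$$
On the unit sphere of any $k$-dimensional space of such $g$, the minimum of the left side is at most $\lambda_k$. The same bound holds in the limit. Taking $k=1$ shows that $QV$ extends boundedly to $L^2(\mathbb R)$. Since $\lambda_k\to0$, the max-min principle shows that the extension is compact.

Finally, choose $a$ so that $(-a,a)$ contains $m$ support points of $\mu$, and let $\|\cdot\|_a$ be the norm of $L^2([-a,a],\mu)$. It is a norm on $\Pi$, and for compactly supported $g$,
$$\|(1-Q)Vg\|_a\le\|Vg\|_a+\|QVg\|_\mu\le C\|g\| .$$
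Hence $(1-Q)V$ extends to a bounded operator of finite rank, and $V$ extends to a compact operator. The extension is given by the formula for $V$, because $g_j\to g$ in $L^2$ implies $Vg_j\to Vg$ pointwise. ∎

**Example 3.7.** Let $m=2$ and $c=(1,1)$. The three-point designs in $\mathcal D(c)$ have weight $1/(2a^2)$ at each of $\pm a$ and weight $1-a^{-2}$ at $0$, where $a>1$. Their only positive eigenvalue is $(a^2-1)/(6a)$, which takes each positive value once.

**Remark 3.8.** The squared Hilbert–Schmidt norm of $V$ is a constant multiple of $\int|x|^{2m-1}d\mu$, and $V-QV$ has finite rank. A design in Theorem 3.6(3) therefore has a finite absolute moment of order $2m-1$ exactly when $\sum\lambda_k<\infty$. In particular, unbounded supports cannot be avoided.

## 4. Unit Weights, Equally Spaced Knots, and Smooth Densities

Theorem 3.6 varies the knots and the weights together. Since the degree is stable under perturbation, either may be held fixed if only the leading eigenvalues are prescribed. Stability was used for a similar purpose by Colin de Verdière [5].

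**Theorem 4.1.** *Let $\lambda_1>\dots>\lambda_r>0$. These numbers are exactly the $r$ largest eigenvalues of $\Omega_\mu$ for a design of each of the following kinds:*

1. *unit weights on $n$ distinct knots symmetric about $0$, for every sufficiently large $n$;*
2. *positive weights $w_i=w_{n+1-i}$ on the knots $1,\dots,n$, for every sufficiently large $n$;*
3. *an even, strictly positive $C^\infty$ density on $[-1,1]$.*

*Proof.* Take an admissible $c$ with $c_0=1$, the map $F_r$ of (4), and a set $U$ as in Lemma 2.6. Choose $a>1$ so that all $\mu_\theta$ with $\theta\in\overline U$ are supported in $[-a+1,a-1]$. Convolve $\mu_\theta$ with an even smooth probability density supported in $[-1/n,1/n]$, add the constant $1/n$ on $[-a,a]$, and normalize. This gives an even, smooth, positive probability density $\rho_{\theta,n}$ on $[-a,a]$.

In the three cases, define $\mu_{\theta,n}$ as follows.

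1. Put mass $1/n$ at each of the $(i-\frac12)/n$-quantiles of $\rho_{\theta,n}$.
2. Divide $[-a,a]$ into $n$ equal cells and move the $\rho_{\theta,n}$-mass of each cell to its center.
3. Take $\rho_{\theta,n}\,dx$.

Each family is weakly continuous in $\theta$, and $\mu_{\theta_n,n}\to\mu_\theta$ weakly whenever $\theta_n\to\theta$ in $\overline U$. By Lemma 3.1(3), the maps $\theta\mapsto(\lambda_k(\mu_{\theta,n}))_{k\le r}$ are continuous and converge to $F_r$ uniformly on $\overline U$. For large $n$ they have degree $1$ at $\lambda$, so they attain $\lambda$.

Translating a design does not change its spectrum. Multiplying it by $t>0$ multiplies the spectrum by $t$, and dilating it by $t$ multiplies the spectrum by $t^{2m-1}$. In case (1), multiply by $n$ and dilate by $n^{-1/(2m-1)}$. In the other cases, map the support affinely onto the required set and compensate by a constant multiple. ∎

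For $m=1$, a symmetric finite design with given extreme knots is determined by its spectrum [9, 13]. For higher orders this fails for every finite spectrum.

**Corollary 4.2.** *Let $m\ge2$. Every $\lambda\in C_r$ is the spectrum of uncountably many symmetric designs with $m+r$ knots whose extreme knots are $\pm1$.*

*Proof.* Dilating a design by $t$ and multiplying it by $t^{1-2m}$ preserves both its spectrum and the ratio $c_1^{2m-1}/c_0^{2m-3}$ of its moments. A positive multiple of an admissible vector is admissible, so this ratio takes every positive value on admissible vectors. For each value, apply Theorem 3.6(1) and choose $t$ to bring the extreme knots to $\pm1$. ∎

## 5. Krein's Existence Theorem for Beams of Every Order

We now apply the same method to the response of a beam at its endpoint. This allows continuous spectra as well as discrete ones.

**Definition 5.1.** A *Stieltjes function* is a function on $(0,\infty)$ of the form
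$$h(s)=a+\int_{[0,\infty)}\frac{d\eta(\gamma)}{s+\gamma},$$
where $a\ge0$ and $\eta$ is a positive measure with $\int(1+\gamma)^{-1}d\eta<\infty$.

Let $\mathcal J$ be either $\Pi$ (a *free end*) or the space of constants (a *sliding end*). The *compliance* $h_{L,\nu}$ of a beam is defined by
$$1/h_{L,\nu}(s)=\min\{A_{L,\nu}(s)[p]:\ p\in\mathcal J,\ p(0)=1\}.$$

Thus $h_{L,\nu}(s)$ is the value at $(0,0)$ of the Green function of $(-1)^md^{2m}/dx^{2m}+s\nu$, with the end $L$ clamped when $L<\infty$. A sliding end imposes $f'(0)=\dots=f^{(m-1)}(0)=0$. For $m=1$ the two kinds of end coincide, and $h_{L,\nu}$ is the characteristic function of Krein's string. We use the fact that a finite pointwise limit of Stieltjes functions is a Stieltjes function [18, Theorem 2.2].

Suppose that $L<\infty$. Let $\mathcal H$ be the Hilbert space of $f\in\mathcal F_L$ with jet in $\mathcal J$, normed by $\|f^{(m)}\|_{L^2}$. Let $e_x\in\mathcal H$ represent evaluation at $x$. The vectors $e_x$, $0\le x<L$, are linearly independent and depend continuously on $x$. On $[0,L]$, the function $e_0$ is a positive multiple of
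$$\int_x^Lt^{m-1}(t-x)^{m-1}dt\quad\text{(free end)},\qquad\int_x^Lt^{m-1}(L-t)^{m-1}dt\quad\text{(sliding end)}.$$
The first formula follows from Taylor's formula at $L$. The second function lies in $\mathcal H$, and integration by parts shows that it is orthogonal to every $f\in\mathcal H$ with $f(0)=0$. In both cases $e_0>0$ on $[0,L)$. Put $h_0(L)=\|e_0\|^2$. By dilation, $h_0(L)=h_0(1)L^{2m-1}$.

If $\nu$ has compact support in $[0,L)$, then $K_\nu=\int e_x\otimes e_x\,d\nu(x)$ is a bounded nonnegative operator on $\mathcal H$, and
$$h_{L,\nu}(s)=\langle e_0,(1+sK_\nu)^{-1}e_0\rangle . \tag{5}$$

**Lemma 5.2.** *Let $L<\infty$, and suppose that $h_{L,\nu_j}\to h$ pointwise on $(0,\infty)$, where $h(0+)=h_0(L)$. Then a subsequence of $\nu_j$ converges vaguely on $[0,L)$ to a locally finite measure $\nu$, and $h_{L,\nu}=h$.*

*Proof.* All the forms $A_{L,\nu}(s)$ dominate the positive definite form of the beam with $\nu=0$. Lemma 2.8(2) therefore shows that the compliance is continuous under vague convergence. It suffices to prove that $M_j=\nu_j([0,a])$ is bounded for each $a<L$.

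If not, pass to a subsequence along which $M_j\to\infty$ and the measures $\pi_j=M_j^{-1}\nu_j|_{[0,a]}$ converge weakly to a probability measure $\pi$. For fixed $s>0$ and large $j$ we have $s\nu_j\ge\pi_j$, and so $h_{L,\nu_j}(s)\le h_{L,\pi_j}(1)$. Hence $h(s)\le h_{L,\pi}(1)$ for every $s>0$. But $\langle K_\pi e_0,e_0\rangle=\int e_0^2\,d\pi>0$, so (5) gives $h_{L,\pi}(1)<h_0(L)$. This contradicts $h(0+)=h_0(L)$. ∎

Let $\nu$ be finitely supported, and let $N(\nu)$ count each atom in $(0,L)$ twice and an atom at $0$ once. Let $K_\nu'$ be the compression of $K_\nu$ to $e_0^\perp$, which corresponds to the additional condition $f(0)=0$. The ranks of $K_\nu$ and $K_\nu'$ are $\lceil N(\nu)/2\rceil$ and $\lfloor N(\nu)/2\rfloor$. Denote their eigenvalues in decreasing order, padded with zeros, by $\alpha_1,\alpha_3,\dots$ and $\alpha_2,\alpha_4,\dots$, respectively. Then $\alpha_k>0$ exactly when $k\le N(\nu)$. Cramer's rule applied to (5) gives
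$$h_{L,\nu}(s)=h_0(L)\,\frac{\det(1+sK_\nu')}{\det(1+sK_\nu)}=h_0(L)\prod_{k=1}^{N(\nu)}(1+s\alpha_k)^{(-1)^k}. \tag{6}$$

**Proposition 5.3.** *Let $L<\infty$, with either kind of end. For every $\lambda\in C_r$ there is a finitely supported $\nu$ with $N(\nu)=r$ and $(\alpha_1,\dots,\alpha_r)=\lambda$.*

*Proof.* Taking images under $u\mapsto L|u|/(1+|u|)$ identifies locally finite symmetric measures on $\mathbb R$ with locally finite measures on $[0,L)$, and it respects vague convergence. Under this identification $N(\nu)$ is the number of atoms of the symmetric measure.

For $b\in X_r$, let $\nu_b$ correspond to $\sigma_b$, and let $F_r(b)$ be the vector $(\alpha_1,\dots,\alpha_r)$ of $\nu_b$. The operator $K_{\nu_b}$ is norm continuous in $b$, so $F_r$ is continuous. Proposition 2.4(1) gives hypotheses (1) and (2) of Lemma 2.6.

Suppose that $F_r(b^{(j)})\to\lambda\in Y_r$. By (6) and Lemma 5.2, a subsequence of $\nu_{b^{(j)}}$ converges vaguely to a finitely supported $\nu$ with
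$$h_{L,\nu}(s)=h_0(L)\prod_{k=1}^r(1+s\lambda_k)^{(-1)^k}.$$
This function has at least $r-1$ zeros and poles in total, so $N(\nu)\ge r-1$ by (6). Lemma 2.5 now gives hypothesis (3), and Lemma 2.6 applies. ∎

For $m=2$ and a free end, Proposition 5.3 concerns a massless uniform cantilever of given length that carries point masses. Any two finite, strictly interlacing lists of positive frequencies can be prescribed for the free tip and the pinned tip, with the lowest frequency belonging to the free tip.

**Theorem 5.4.** *Let $m\ge1$.*

1. *Let $L<\infty$, with a free or a sliding end. A function $h$ is the compliance of a beam of length $L$ if and only if it is a Stieltjes function with $h(0+)=h_0(L)$.*
2. *Every nonzero Stieltjes function $h$ is the compliance of a beam $(L,\nu)$ with a sliding end. One can take $L<\infty$ if $h$ is bounded and $L=\infty$ otherwise.*

*Proof.* *Statement (1).* For compactly supported $\nu$, formula (5) and the spectral theorem show that $h_{L,\nu}$ is a Stieltjes function. For general $\nu$, restrict it to $[0,a]$, let $a\uparrow L$, and use Lemma 2.8(2). By Lemma 2.8(1), the energy may be minimized over functions of compact support in $[0,L)$. Taking also the infimum over $s>0$ gives $h_{L,\nu}(0+)=h_0(L)$.

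Conversely, a Stieltjes function with $h(0+)=h_0(L)$ can be written as
$$h(s)=\int_{[0,\infty)}\frac{d\tau(y)}{1+sy},$$
where $\tau$ is a positive measure of mass $h_0(L)$. Approximate $\tau$ weakly by finitely supported measures of the same mass. The resulting rational functions $h_j$ converge pointwise to $h$. The poles and zeros of each $h_j$ are simple, negative and interlacing, with a pole nearest to the origin. Hence
$$h_j(s)=h_0(L)\prod_{k=1}^r(1+s\lambda_k)^{(-1)^k}$$
for some $r$ and $\lambda\in C_r$, unless $h_j$ is constant. Proposition 5.3 and (6) give $\nu_j$ with $h_{L,\nu_j}=h_j$; in the constant case take $\nu_j=0$. Lemma 5.2 completes the proof.

*Statement (2).* If $h$ is bounded, choose $L$ with $h_0(L)=h(0+)$ and apply (1). Otherwise, apply (1) to the bounded Stieltjes functions $h(s+1/j)$. This gives beams $(L_j,\nu_j)$ with $L_j\to\infty$ and
$$A_{L_j,\nu_j}(s)[1]=1/h(s+1/j).$$

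Fix $a<\infty$. There is a constant $C_a>0$ such that every $f$ with jet $1$ satisfies $|f-1|\le C_a\|f^{(m)}\|_{L^2}$ on $[0,a]$. Thus either $\|f^{(m)}\|_{L^2}\ge1/(2C_a)$, or $f\ge\frac12$ on $[0,a]$. For large $j$ it follows that
$$\frac1{h(s+1/j)}\ge\min\Bigl\{\frac1{4C_a^2},\ \frac s4\,\nu_j([0,a])\Bigr\}.$$
If $\nu_j([0,a])$ were unbounded, we would get $h(s)\le4C_a^2$ for every $s>0$, contrary to assumption.

A subsequence of $\nu_j$ therefore converges vaguely to a locally finite measure $\nu$ on $[0,\infty)$. Lemma 2.8(2) gives $A_{\infty,\nu}(s)[1]=1/h(s)$, that is, $h_{\infty,\nu}=h$. ∎

**Remark 5.5.** For $m=1$, Theorem 5.4(2) is the existence part of Krein's theorem, and the string is known to be unique [16]. For $m\ge2$, our argument does not decide whether the beam in Theorem 5.4 is unique, or whether the design in Theorem 3.6 is unique within $\mathcal D(c)$.
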